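# Accurate Surrogates Break the Square-Root Sparsity Barrier in Semi-supervised Risk Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electronic health records, disease status is labeled for few patients, while surrogates of it are recorded for everyone and can be very accurate. Hou, Guo and Cai (2023) construct confidence intervals for a dense, possibly mis-specified risk model from $n$ labels and an $s$-sparse imputation model in $p$ predictors and $q$ surrogates. Their theorem requires $s\log(p+q)=o(\sqrt n)$ and imputation noise bounded away from zero. For binary outcomes, we determine how the problem depends on the imputation error $\epsilon$. Let $\kappa=s\log(n+p+q)/n$ and $\bar\epsilon=\epsilon+\kappa$. With many predictors and enough unlabeled data, the minimax error for a standardized linear prediction is of exact order
$$\{\bar\epsilon\log(e/\bar\epsilon)/n\}^{1/2}+\bar\epsilon\kappa .$$
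The root-$n$ rate is therefore attainable if and only if $s\log(n+p+q)\lesssim\min(\sqrt n/\epsilon,\,n^{3/4})$. The upper bound allows both models to be mis-specified and needs no tail or eigenvalue condition on the surrogates. Under a rescaled form of the original assumptions, three Lasso fits give asymptotically exact Wald intervals for sparsity up to nearly $n^{2/3}$. We also find the minimax rate when no sparse model satisfies the imputation moment condition.

## 1 Introduction

Risk models fitted to electronic health records must cope with a shortage of labels. A disease status $Y$ is established by chart review for $n$ patients. Predictors $X$ and surrogates $S$, such as diagnostic codes or phenotyping scores, are available for $N\ge n$ patients. Hou, Guo and Cai (2023), henceforth HGC, proposed the surrogate assisted semi-supervised (SAS) procedure for such data. It imputes $Y$ from an $s$-sparse model in $(X,S)$, fits the risk model to the imputed outcomes, and corrects the bias. Their main theorem gives a normal limit for an individual prediction, even when the risk model is dense and mis-specified.

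That theorem has two limitations. It requires $s\log(p+q)=o(\sqrt n)$ however large $N$ is. It also bounds the curvature and residual variance of the imputation model from below, which excludes surrogates whose error tends to zero. Yet accurate surrogates motivate the method: the one in HGC's diabetes study has a reported AUC of 0.98.

In supervised problems, square-root sparsity conditions go back to the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). Cai and Guo (2017) proved their necessity for linear regression with unknown design. Guo et al. (2021) studied individual probabilities in sparse logistic models, and Liang and Tan (2025) allowed mis-specification.

In semi-supervised problems, good predictions of $Y$ are known to reduce variance (Angelopoulos et al., 2023; Kallus and Mao, 2025). Chen and Zhang (2023) showed that unlabeled data relax sparsity conditions in linear regression. Ying et al. (2026) and Zhang, Ye and Li (2026) studied high dimensional linear projections, and Chen, Yan and Zhang (2026) studied surrogates in linear regression. A logistic risk model has a further difficulty. Its coefficients are nonlinear in $E(XY)$, so a quadratic bias remains even when the law of $(X,S)$ is known. We know of no earlier result that determines how surrogate accuracy controls this bias.

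The table summarizes our results when unlabeled data are plentiful. Here $\Lambda=\log(n+p+q)$, and $\epsilon$ bounds the best Brier score of an $s$-sparse imputation model. Necessity is in the minimax sense, for large $p$.

| Goal | Condition | Result |
|---|---|---|
| Normal limit, $\epsilon\asymp1$ | $s\Lambda\ll\sqrt n$ | HGC |
| Normal limit, standard error $\sqrt{\epsilon/n}$ | $s\Lambda\ll\min(\sqrt{n/\epsilon},\,n\epsilon)$ | Corollary 1 |
| Error $O_p(n^{-1/2})$ | iff $s\Lambda\lesssim\min(\sqrt n/\epsilon,\,n^{3/4})$ | Corollary 2 |
| The same, with no imputation moment condition | iff $s\Lambda\lesssim n^{3/4}$ and $\epsilon\lesssim n^{-1/4}(\log n)^{-1/2}$ | Corollary 2 |

We study two estimators. The first is essentially HGC's, with a smaller imputation penalty. The second chooses the imputation model by validating the risk model it induces. Its analysis rests on a maximal inequality for rare errors that may depend arbitrarily on $X$ (Lemma 3).

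Several ingredients are borrowed. The one-step correction is HGC's, and cross-fitting follows Chernozhukov et al. (2018). The validation loss is the augmented loss of Robins, Rotnitzky and Zhao (1994), also used in prediction-powered inference. The lower bounds use the sparse mixture method, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

Section 2 gives the setting, Section 3 the estimators and Section 4 the theory. All proofs are in the Supplementary Material.

## 2 Settings and Notations

Let $(Y_i,X_i,S_i)$, $i\le N$, be i.i.d., with $Y_i\in\{0,1\}$ observed only for $i\le n$. The first coordinate of $X\in\mathbb R^p$ is 1, and $S\in\mathbb R^q$. Put $W=(X,S)$ and $\rho=n/N$. Let $G(t)=\log(1+e^t)$ and $g=G'$. The risk coefficient $\beta_0$ solves
$$E[X\{Y-g(\beta_0^\top X)\}]=0 .$$
The logistic model need not hold. For a new patient, put
$$x=x_{\rm new}/\|x_{\rm new}\|_2,\qquad \theta_0=x^\top\beta_0,\qquad H(\beta)=E\{g'(\beta^\top X)XX^\top\},\qquad u_0=H(\beta_0)^{-1}x .$$
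The sparsities $s_\beta=\|\beta_0\|_0$ and $s_u=\|u_0\|_0$ may equal $p$.

For $s\ge1$, let $\mathcal M_s$ be the set of functions $m(W)=g(\gamma^\top W)$ with at most $s$ nonzero coefficients besides the intercept. The coefficients may be arbitrarily large.

**Notations.** Write
$$\Lambda=\log(n+p+q),\qquad \ell=\log(n+p),\qquad \kappa=s\Lambda/n,\qquad L(t)=\log(e/t).$$
We assume $\kappa\le1/2$. The symbol $Pf$ denotes expectation over a new record with fitted quantities held fixed. Constants $c,C>0$ do not depend on $n,N,p,q,s,\epsilon$ or $\eta$ (introduced in Assumption 2). Limits are taken as $n\to\infty$ along arbitrary sequences of laws and unit vectors $x$. Our $O_p$ bounds are therefore asymptotically uniform over the stated classes.

## 3 Methodology

Take $n$ and $N$ to be multiples of four, discarding a few records if necessary. Split the data into four folds, each with $N/4$ records of which $n/4$ are labeled. Let $\mathbb P_k$ average over all records of fold $k$, and $\mathbb Q_k$ over its labeled records. For a sufficiently large constant $C_\lambda$, set
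$$\lambda=C_\lambda\sqrt{\ell/N},\qquad \lambda_\gamma=C_\lambda\sqrt{\epsilon\Lambda/n}.$$
A Lasso estimate is set to zero if no minimizer exists.

### 3.1 Estimation of $\beta_0$

An imputation rule $m$ with values in $[0,1]$ induces the fit
$$\hat\beta_k(m)\in\arg\min_\beta\ \mathbb P_k\{G(\beta^\top X)-m(W)\beta^\top X\}+\lambda\|\beta\|_1 .$$

**Direct estimator.** Compute
$$\hat\gamma\in\arg\min_\gamma\ \mathbb Q_1\{G(\gamma^\top W)-Y\gamma^\top W\}+\lambda_\gamma\|\gamma\|_1,$$
and put $\hat m=g(\hat\gamma^\top W)$ and $\hat\beta=\hat\beta_2(\hat m)$.

**Validated estimator.** This has three steps.

1. Let $\hat m$ minimize $\mathbb Q_1(Y-m)^2$ over $\mathcal M_s$, to within $1/n$. Put $\tilde Y=1\{\hat m(W)>1/2\}$.
2. Let $\mathcal N\subset\mathcal M_s$ be a smallest $(n+p)^{-2}$-net of $\mathcal M_s$ in $L^2(\mathbb P_1)$. Form the candidates $\hat\beta_1(m)$, $m\in\mathcal N$.
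3. Let $\hat\beta$ be the candidate that minimizes
$$\hat R(\beta)=\mathbb P_2\{G(\beta^\top X)-\tilde Y\beta^\top X\}-\mathbb Q_2\{(Y-\tilde Y)\beta^\top X\}.\tag{1}$$

The last term in (1) involves only the misclassified labeled records. An accurate surrogate makes these rare, so many candidates can be compared with little noise.

### 3.2 Inference for Individual Prediction

For either estimator, compute
$$\hat u\in\arg\min_u\ \tfrac12\mathbb P_3\{g'(\hat\beta^\top X)(u^\top X)^2\}-x^\top u+\lambda\|u\|_1 .$$
Define
$$\hat A=\hat u^\top X(Y-\hat m),\qquad \hat B=\hat u^\top X\{\hat m-g(\hat\beta^\top X)\},\qquad \tilde\theta=x^\top\hat\beta+\mathbb Q_4\hat A+\mathbb P_4\hat B .$$
Let $\hat\theta$ be the average of $\tilde\theta$ over the four cyclic rotations of the folds. Each record receives its values $\hat A_i,\hat B_i$ from the rotation in which its fold comes last. With $\widehat{\rm var}$ denoting empirical variance, put
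$$\hat V=\widehat{\rm var}_{i\le n}(\hat A_i+\rho\hat B_i)+\rho(1-\rho)\,\widehat{\rm var}_{i\le N}(\hat B_i).$$
The interval for $g(x_{\rm new}^\top\beta_0)$ has endpoints
$$g\Big\{\|x_{\rm new}\|_2\Big(\hat\theta\pm z_{\alpha/2}\sqrt{\hat V/n}\Big)\Big\},\tag{2}$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

## 4 Theory

### 4.1 Assumptions

Fix a constant $M\ge1$. The parameters $\epsilon\in(0,1/4]$ and $\eta\in[0,\infty]$ may vary with $n$.

**Assumption 1.** For every unit vector $a$, $E\exp\{(a^\top X)^2/M^2\}\le2$. The vector $\beta_0$ exists, and $H(\beta_0)\succeq M^{-1}I$.

These are HGC's conditions on the predictors.

**Assumption 2.**
$$\inf_{m\in\mathcal M_s}E(Y-m)^2\le\epsilon,\qquad \inf_{m\in\mathcal M_s}\|E\{X(Y-m)\}\|_2\le\eta .$$

The two infima may be approached by different models. The first condition always holds with $\epsilon=1/4$. HGC's sparsity assumption implies the second with $\eta=0$. Our condition is weaker, because it involves only the moments of $X$ and says nothing about the full logistic projection of $Y$ on $W$. Taking $\eta=\infty$ removes it.

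The next assumption is used only for the direct estimator.

**Assumption 3.** Some $m_0=g(\gamma_0^\top W)\in\mathcal M_s$ satisfies $E\{W(Y-m_0)\}=0$. With $w_0=m_0(1-m_0)$, every unit vector $a$ satisfies
$$E\big[|Y-m_0|\exp\{(a^\top W)^2/M^2\}\big]\le M\epsilon,\qquad E\{w_0(a^\top W)^2\}\ge\epsilon/M .$$

For $\epsilon=1/4$, this follows from HGC's assumptions. For small $\epsilon$, it covers a binary surrogate whose rare errors depend on the predictors through a sparse logistic model. Pair 1 in Section A.3 is an example.

Our rates are expressed through
$$\bar\epsilon=\epsilon+\kappa,\qquad \bar\eta=\min\{\eta,\epsilon\sqrt{L(\epsilon)}\},\qquad \delta_n^2=\bar\epsilon\kappa+\bar\eta^2,$$
$$r_\beta^2=\delta_n^2+\frac{s\Lambda+s_\beta\ell}{N},\qquad r_u^2=r_\beta^2+\frac{s_u\ell}{N}.$$
We treat two cases together.

- **Case (V).** Assumptions 1 and 2 hold, and the validated estimator is used. Least squares in its first step may be replaced by any $[0,1]$-valued rule $\hat m$, fixed or trained on fold 1, with $P(Y-\hat m)^2=O_p(\bar\epsilon)$.
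- **Case (D).** Assumptions 1 and 3 hold, $\kappa=o(\epsilon)$, and the direct estimator is used. Here we set $\eta=0$.

### 4.2 Consistency of the Estimation

**Theorem 1 (Estimation).** In case (V) or (D), if $r_\beta\to0$, then $\|\hat\beta-\beta_0\|_2=O_p(r_\beta)$.

When $\eta=0$, the labeled sample contributes $\sqrt{\bar\epsilon\kappa}$, compared with $\sqrt\kappa$ in HGC's Theorem 1. If $\epsilon\lesssim\kappa$, the new contribution is of the order of the square of the old one.

### 4.3 Inference with the Debiased Estimator

For a deterministic $[0,1]$-valued function $m_*(W)$, define
$$A=u_0^\top X(Y-m_*),\qquad B=u_0^\top X\{m_*-g(\beta_0^\top X)\},$$
$$V={\rm var}(A+\rho B)+\rho(1-\rho){\rm var}(B).$$
For $m_*=m_0$, this is HGC's variance $V_{\rm SAS}$.

**Theorem 2 (Inference).** Consider case (V) or (D), and suppose that $r_u\to0$.

(a) We have
$$\hat\theta-\theta_0=O_p\Big(\sqrt{\bar\epsilon L(\bar\epsilon)/n}+N^{-1/2}+r_\beta r_u\Big).$$

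(b) Suppose that $P\{(u_0^\top X)^2(\hat m-m_*)^2\}=o_p(V)$, that $nV/\log n\to\infty$, and that
$$n\,r_\beta^2r_u^2=o(V).\tag{3}$$
Then $\hat V/V\to1$ in probability and $\sqrt{n/\hat V}(\hat\theta-\theta_0)\to N(0,1)$ in distribution. Hence (2) has coverage $1-\alpha+o(1)$.

(c) In case (D), the first two conditions of (b) hold with $m_*=m_0$ whenever $V\gtrsim\epsilon$.

To compare with HGC, take $\epsilon=1/4$ in case (D). Their assumptions give $V\asymp1$, and (3) becomes
$$\frac{s^2\Lambda^2}{n}+\frac{\rho(s_\beta^2+s_\beta s_u)\ell^2}{N}+\frac{s\,s_u\Lambda\ell}{N}\to0 .$$
This is the condition of their Theorem 2. The extra $n$ inside our logarithms is harmless: it changes their order only for dimensions below $n^{1/4}$, where the corresponding sparsities are also below $n^{1/4}$. Thus, for binary outcomes and the logistic link, Theorem 2 recovers their conclusion over their whole range and with the same variance.

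The following cases lie beyond that range.

**Corollary 1.** Suppose that Assumption 1 holds, $V\gtrsim\epsilon$, and $s\Lambda+(s_\beta+s_u)\ell=o(N\sqrt{\epsilon/n})$. Then (2) has coverage $1-\alpha+o(1)$ in either of these situations.

(a) Assumption 3 holds, the direct estimator is used, $m_*=m_0$, and
$$s\Lambda=o\big\{\min(\sqrt{n/\epsilon},\,n\epsilon)\big\}.$$

(b) A surrogate $S_1\in\{0,1\}$ satisfies $\Pr(Y\ne S_1)\le\epsilon$. The validated estimator is used with $s=1$ and $\hat m=m_*=S_1$. Moreover, $\Lambda=o(n\epsilon)$ and $n\epsilon^3L(\epsilon)^2\to0$.

At $\epsilon=n^{-1/3}$, part (a) permits $s\Lambda=o(n^{2/3})$ using only convex programs. The standard error is then of order $n^{-2/3}$ when $\rho\lesssim\epsilon$. The condition $V\gtrsim\epsilon$ is automatic in (a) if the imputation model is correct, since then $V\ge E\{w_0(u_0^\top X)^2\}$. Part (b) assumes no model for the surrogate's errors. It replaces the sparsity assumption by an error rate that can be estimated from the labels.

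### 4.4 Optimality

Let $\mathcal P(s,\epsilon,\eta)$ be the class of laws satisfying Assumptions 1 and 2, with $M$ at least a sufficiently large absolute constant. Put
$$\psi_n=\sqrt{\bar\epsilon L(\bar\epsilon)/n}+\bar\epsilon\kappa+\min\{\eta^2,\epsilon^2L(\epsilon)\}.$$

**Theorem 3 (Lower bound).** Fix $\nu\in(0,1)$. Suppose that $q\ge1$, $s\ge2$ and $p\ge s^2(n+p+q)^\nu$. If $\eta>0$, suppose also that $p\ge n^{2+\nu}$. Let $x=(1,1,0,\dots,0)^\top/\sqrt2$. There is $c=c(\nu)>0$ such that, for all large $n$ and every $N\ge n$,
$$\inf_{\check\theta}\sup_{\mathcal P(s,\epsilon,\eta)}\Pr\big(|\check\theta-\theta_0|\ge c\psi_n\big)\ge\frac13,\qquad \inf_{\check\beta}\sup_{\mathcal P(s,\epsilon,\eta)}\Pr\big(\|\check\beta-\beta_0\|_2\ge c\delta_n\big)\ge\frac13 .$$
The estimators may use the true law of $W$. If $\kappa\le\epsilon$, the lower bound $c\epsilon\kappa$ for $\theta_0$ holds already over laws that also satisfy Assumption 3 with a correct imputation model.

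By the last assertion, in the range $\kappa\le\epsilon$, an error of order $\sqrt{\epsilon/n}$ requires $s\Lambda\lesssim\sqrt{n/\epsilon}$. So that threshold in Corollary 1(a) cannot be raised.

**Corollary 2 (Minimax rates).** Under the conditions of Theorem 3, suppose that $N\ge n^2p$ and $\delta_n\to0$. The minimax rates in probability are $\psi_n$ for $\theta_0$ and $\delta_n$ for $\beta_0$. The upper bound $\psi_n$ holds for every unit $x$. The rate $n^{-1/2}$ is attainable for $\theta_0$:

- for $\eta=0$, if and only if $s\Lambda\lesssim\min(\sqrt n/\epsilon,\,n^{3/4})$;
- for $\eta=\infty$, if and only if $s\Lambda\lesssim n^{3/4}$ and $\epsilon\lesssim n^{-1/4}(\log n)^{-1/2}$.

By uniformity, $\hat\theta\pm C_\alpha\psi_n$ has asymptotic coverage at least $1-\alpha$ over the class, for a suitable constant $C_\alpha$. For $\alpha<1/3$, no interval with that coverage has uniformly smaller order of length, as its midpoint would contradict Theorem 3. The barrier $n^{3/4}$ persists even when $Y$ is a deterministic sparse threshold function of $W$.

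These results have some limitations. The validated estimator takes $s$ as an input and requires a combinatorial search. For polynomial-time computation we rely on case (D). We treat only binary outcomes with the logistic link, and we do not claim that the terms involving $N$ are optimal.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 399–419.

Chen, K., Yan, Z. and Zhang, Y. (2026). The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.

Chen, K. and Zhang, Y. (2023). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.

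Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *J. Mach. Learn. Res.* 22.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hou, J., Guo, Z. and Cai, T. (2023). Surrogate assisted semi-supervised inference for high dimensional risk prediction. *J. Mach. Learn. Res.* 24(265), 1–58. Theorem numbers refer to arXiv:2105.01264.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4, 1476–1526.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *J. R. Stat. Soc. B* 87.

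Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* 126, 3652–3680.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 538–557.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

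van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ying, C., Deng, S., Ning, Y., Zhao, J. and Zhang, H. (2026). Dependable exploitation of high-dimensional unlabeled data in an assumption-lean framework. arXiv:2603.27869.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

Zhang, H., Ye, H. and Li, H. (2026). Bias-aware external-model-assisted inference in high-dimensional regression. arXiv:2606.15602.

# Supplementary Material

Appendix A proves the main results from four lemmas, which are proved in Appendix B. Appendix C states the existing results we use.

## A Proofs of Main Results

Since $|g''|\le1$ and $X$ is sub-Gaussian, Hölder's inequality gives
$$\|H(\beta)\|_{\rm op}\le C,\qquad \|H(\beta)-H(\beta')\|_{\rm op}\le C\|\beta-\beta'\|_2 .\tag{A.1}$$
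Hence $\|u_0\|_2\asymp1$. The risk $R(\beta)=E\{G(\beta^\top X)-Y\beta^\top X\}$ satisfies, for some $c_R>0$,
$$c_R\|\Delta\|_2^2\le R(\beta_0+\Delta)-R(\beta_0)\le C\|\Delta\|_2^2\qquad(\|\Delta\|_2\le c).\tag{A.2}$$
Also $|g''|\le g'$, so $e^{-|t|}\le g'(z+t)/g'(z)\le e^{|t|}$. Integration gives
$$G(z+t)-G(z)-tg(z)\ge\tfrac13g'(z)\min(t^2,1),\qquad |g(z+t)-g(z)|\le g'(z)|t|e^{|t|}.\tag{A.3}$$

### A.1 Proof of Theorem 1

**Part 1: the direct estimator.** Note that $w_0\le|Y-m_0|\le1$. By Assumption 3, the $k$th absolute moments of $W_j(Y-m_0)$ and of $W_jw_0$ are at most $k!C^k\epsilon$ for $k\ge2$. Let $\sigma$ denote independent fair signs. Since $\Lambda/n=o(\epsilon)$, (C1) bounds both
$$\|\mathbb Q_1W(Y-m_0)\|_\infty\quad\text{and}\quad\|\mathbb Q_1\sigma w_0W\|_\infty$$
by $C\sqrt{\epsilon\Lambda/n}$, in expectation and with probability tending to one.

Apply Lemma 2 to the imputation loss divided by $\epsilon$. Take $U=W$, $w=w_0/\epsilon$, penalty $\lambda_\gamma/\epsilon$ and $\delta=0$. Its curvature hypothesis follows from (A.3). With probability tending to one,
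$$\|\hat\gamma-\gamma_0\|_2\le C\sqrt{\kappa/\epsilon}\to0 .$$
Now use the second inequality in (A.3), and Hölder's inequality under the measure $w_0\,dP/\epsilon$. On the same event, for all unit $a$ and $j\in\{0,1,2\}$,
$$P\{|a^\top X|^j|\hat m-m_0|\}\le C\epsilon\|\hat\gamma-\gamma_0\|_2\le C\sqrt{\epsilon\kappa}=o(\epsilon).\tag{A.4}$$
In particular, $P(Y-\hat m)^2\le C\epsilon$ and $\|PX(Y-\hat m)\|_2\le C\sqrt{\epsilon\kappa}$.

Condition on fold 1. The gradient at $\beta_0$ of the loss defining $\hat\beta_2(\hat m)$ is
$$(\mathbb P_2-P)[X\{g(\beta_0^\top X)-\hat m\}]+PX(Y-\hat m).$$
By (C1), the first term has sup norm at most $\lambda/2$ with probability tending to one. Also $E\|\mathbb P_2\sigma wX\|_\infty\le C\lambda$ for any fixed weight $0\le w\le1$. Lemma 2, with $U=X$ and $w=g'(\beta_0^\top X)$, proves the theorem in case (D).

**Part 2: one candidate is good.** Consider case (V). By Lemma 1(b), there is a deterministic $m'\in\mathcal M_s$ with $\|PX(Y-m')\|_2\le C\bar\eta+1/n$. Let $m''\in\mathcal N$ be within $(n+p)^{-2}$ of $m'$ in $L^2(\mathbb P_1)$. The gradient at $\beta_0$ of the loss defining $\beta_1:=\hat\beta_1(m'')$ is
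$$(\mathbb P_1-P)[X\{g(\beta_0^\top X)-m'\}]+PX(Y-m')+\mathbb P_1X(m'-m'').$$
The first term is handled as in Part 1. The last has Euclidean norm at most $(n+p)^{-2}(\mathbb P_1\|X\|_2^2)^{1/2}$. By Markov's inequality, this is at most $1/n$ with probability tending to one. Since $1/n\le\kappa\le r_\beta$, Lemma 2 gives
$$\|\beta_1-\beta_0\|_2\le C_1r_\beta\tag{A.5}$$
with probability tending to one.

**Part 3: validation rejects distant candidates.** Condition on fold 1 and assume (A.5). By Lemma 1(c), or by hypothesis,
$$\tilde\epsilon:=P(Y\ne\tilde Y)\le4P(Y-\hat m)^2=O_p(\bar\epsilon).$$
Let $\mathcal A$ be the set of unit directions from $\beta_0$ to the candidates. By (C3), $\log|\mathcal A|\le Cs\Lambda$. The function $\hat R$ is convex and has conditional mean $R$.

Fix $K>C_1$. Let $\mathcal B$ consist of $\beta_1$ and the points $\beta_0+Kr_\beta a$, $a\in\mathcal A$. Put
$$Z_K=\max_{\beta\in\mathcal B\setminus\{\beta_0\}}\frac{|(\hat R-R)(\beta)-(\hat R-R)(\beta_0)|}{\|\beta-\beta_0\|_2}.$$
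The map $z\mapsto G(z)-\tilde Yz$ is 1-Lipschitz. The normalized increments in the first term of (1) are therefore sub-Gaussian, and (C1) applies. Lemma 3, with $\xi=Y-\tilde Y$, controls the second term. Thus
$$E(Z_K\mid\text{fold 1})\le C\Big\{\sqrt{s\Lambda/N}+\sqrt{\kappa(\tilde\epsilon+\kappa)}\Big\}=O_p(r_\beta),$$
and this bound does not depend on $K$. Hence the limiting upper probability of $Z_K>c_RKr_\beta/2$ tends to zero as $K\to\infty$.

Suppose that $Z_K\le c_RKr_\beta/2$. For large $n$ and all $a\in\mathcal A$, (A.2) gives
$$\hat R(\beta_0+Kr_\beta a)-\hat R(\beta_0)\ge\tfrac12c_RK^2r_\beta^2,\qquad \hat R(\beta_1)-\hat R(\beta_0)\le\big(CC_1^2+\tfrac12c_RC_1K\big)r_\beta^2 .$$
By convexity, the first bound also holds for every candidate at distance at least $Kr_\beta$ from $\beta_0$. For large $K$, all such candidates have larger loss than $\beta_1$, so none is selected. ∎

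### A.2 Proof of Theorem 2

**Part 1: the projection direction.** Condition on folds 1 and 2, and put $w=g'(\hat\beta^\top X)$. By Theorem 1 and (A.1), $H(\hat\beta)\succeq(2M)^{-1}I$ with probability tending to one. The gradient at $u_0$ of the loss defining $\hat u$ is
$$(\mathbb P_3-P)(wXX^\top u_0)+\{H(\hat\beta)-H(\beta_0)\}u_0 .$$
By (C1), the first term has sup norm at most $\lambda/2$ with probability tending to one. The second has Euclidean norm $O_p(r_\beta)$. Lemma 2 gives $\|\hat u-u_0\|_2=O_p(r_u)$.

**Part 2: the rate.** Put $\Delta=\hat\beta-\beta_0$. The definition of $\beta_0$ and (A.1) give
$$x^\top\Delta+P(\hat A+\hat B)=(u_0-\hat u)^\top H(\beta_0)\Delta+O(\|\hat u\|_2\|\Delta\|_2^2)=O_p(r_\beta r_u).$$
Therefore
$$\tilde\theta-\theta_0=(\mathbb Q_4-P)\hat A+(\mathbb P_4-P)\hat B+O_p(r_\beta r_u).\tag{A.6}$$
In both cases $P(Y-\hat m)^2=O_p(\bar\epsilon)$. Lemma 1(a) then gives $P\hat A^2=O_p\{\bar\epsilon L(\bar\epsilon)\}$, and clearly $P\hat B^2=O_p(1)$. Apply Chebyshev's inequality given folds 1–3, and average over rotations. This proves (a).

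**Part 3: asymptotic linearity.** We have
$$\hat A-A=(\hat u-u_0)^\top X(Y-\hat m)-u_0^\top X(\hat m-m_*),$$
$$\hat B-B=(\hat u-u_0)^\top X\{\hat m-g(\hat\beta^\top X)\}+u_0^\top X(\hat m-m_*)-u_0^\top X\{g(\hat\beta^\top X)-g(\beta_0^\top X)\}.$$
Lemma 1(a) and the first condition in (b) yield
$$P(\hat A-A)^2+\rho P(\hat B-B)^2=O_p\big[r_u^2\{\bar\epsilon L(\bar\epsilon)+\rho\}\big]+o_p(V).$$
Since $\bar\epsilon\ge1/n$, we have $\bar\epsilon L(\bar\epsilon)\le Cn\bar\epsilon\kappa\le Cnr_\beta^2$. Also $\rho=n/N\le nr_\beta^2$. By (3),
$$P(\hat A-A)^2+\rho P(\hat B-B)^2=o_p(V).\tag{A.7}$$
Conditional Chebyshev lets us replace $\hat A,\hat B$ by $A,B$ in (A.6), at a cost of $o_p(\sqrt{V/n})$. Let $A'$ and $B'$ be the centered versions of $A+\rho B$ and $B$. Averaging over rotations gives
$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\Big(\sum_{i\le n}A_i'+\rho\sum_{i>n}B_i'\Big)+o_p(\sqrt V).$$
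The leading term has variance $V$.

**Part 4: normality and variance estimation.** The variables $A'$ and $B'$ are uniformly sub-Gaussian. Splitting at $C\sqrt{\log n}$ gives
$$EA'^4+\rho(1-\rho)EB'^4\le CV\log n+Cn^{-2}=o(nV^2).\tag{A.8}$$
Since $(N-n)\rho^4\le n\rho(1-\rho)$, this implies Lyapunov's condition.

Let $V^\circ$ be $\hat V$ computed from $A_i,B_i$. By (A.8) and Chebyshev's inequality, $V^\circ/V\to1$ in probability. The square root of $\hat V$ is a seminorm of the array $(\hat A_i,\hat B_i)$. Hence (A.7) and conditional Markov, applied in each fold, give $\sqrt{\hat V}-\sqrt{V^\circ}=o_p(\sqrt V)$. This proves (b).

For (c), use (A.4) with $j=2$, together with $n\epsilon\gg s\Lambda\ge\log n$. ∎

### A.3 Proof of Theorem 3

We construct four pairs of hypotheses and apply (C5). Within each pair the law of $W$ is fixed, so unlabeled records carry no information. Let $c_0$ be a small absolute constant and put $c_1=\min(c_0,\nu/4)$. Below, $T\sim N(0,1)$.

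**Part 1: designs.** Put $d=\lfloor(p-2)/2\rfloor$. Let $D,Z,Z''$ be independent standard normal vectors of dimensions $1,d,d$. Let $S_0$ be an independent sign with $\Pr(S_0=1)=1/4$. Let $\mathcal E$ be an event of probability $\omega\le c_0$, either independent of these variables or of the form $\{D>\tau\}$. Set
$$Z'=(2-1_{\mathcal E})Z'',\qquad X=(1,D,Z,Z'),\qquad S_1=S_01_{\mathcal E^c}.$$
Fill any remaining coordinates of $X$ and $S$ with independent standard normals. Then $W$ is sub-Gaussian with an absolute constant. The matrix $\Sigma=EXX^\top$ is diagonal, with entries $4-3\omega$ on the block $Z'$ and 1 elsewhere.

**Part 2: the target as a function of $\mu=E(XY)$.** In every law below, $Y$ differs from $1\{S_0=1\}$ with probability at most $Cc_0$. Since $S_0$ is independent of $X$, we have $\|\mu-e_1/4\|_2\le C\sqrt{c_0}$.

At $\beta_*=(g^{-1}(1/4),0,\dots,0)$, the risk has gradient $e_1/4-\mu$ and Hessian $3\Sigma/16$. By (A.1), it is strongly convex on a fixed ball around $\beta_*$. For small $c_0$, it follows that $\beta_0$ exists, lies within $C\sqrt{c_0}$ of $\beta_*$, and satisfies Assumption 1. For two laws with the same design, integrating the Hessian gives
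$$\Big\|\beta_0-\beta_0'-\tfrac{16}{3}\Sigma^{-1}(\mu-\mu')\Big\|_2\le C\sqrt{c_0}\,\|\mu-\mu'\|_2 .\tag{A.9}$$
In particular, $\|\beta_0-\beta_0'\|_2\asymp\|\mu-\mu'\|_2$.

Write $\mu=(g(\alpha_0),b)$ and $\beta_0=(\alpha_0+h,\beta_-)$, and let $\Sigma_-$ omit the intercept. The coefficient $(\alpha_0,0)$ corresponds to the moment vector $(g(\alpha_0),0)$, so $|h|+\|\beta_-\|_2\le C\|b\|_2$. Taylor expansion of the score equations gives
$$b=g'(\alpha_0)\Sigma_-\beta_-+O(\|b\|_2^2),$$
$$0=g'(\alpha_0)h+\tfrac12g''(\alpha_0)(h^2+\beta_-^\top\Sigma_-\beta_-)+O(\|b\|_2^3).$$
Consequently,
$$h=-\frac{g''(\alpha_0)}{2g'(\alpha_0)^3}\,b^\top\Sigma_-^{-1}b+O(\|b\|_2^3).\tag{A.10}$$
The coefficient in (A.10) is bounded away from zero because $g(\alpha_0)$ is near $1/4$. When $\mathcal E$ is independent of $D$, the coefficient of $D$ vanishes by symmetry. In that case $\theta_0=(\alpha_0+h)/\sqrt2$.

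**Part 3: the four pairs.** We use the planted laws $P_J$ and flat laws $P_\circ$ of Lemma 4. They are specified by a function $f_j$ for each value $j$ of $S_1$. We plant in the block $Z$ unless stated otherwise. By symmetry, $\theta_0$ does not depend on $J$.

Pairs 1–3 use $k=s-1$ and will satisfy $\chi\le c_1\kappa$. Thus $n\chi/k\le\nu\Lambda/2$, while $k^2/d\le3e^{-\nu\Lambda}$ for large $n$. By Lemma 4, each planted mixture is within $o(1)$ of its flat law in total variation.

In these three pairs, $E(Y\mid W)$ belongs to $\mathcal M_s$ or is an almost sure limit of its members. The limits arise from $g(\text{const}+KS_1)$ or $g\{K^2S_1+K(v_J^\top U-z)\}$ as $K\to\infty$. Hence the second infimum in Assumption 2 is zero, and the first equals $E\,{\rm var}(Y\mid W)$.

*Pair 1: the term $\epsilon\kappa$, when $\kappa\le\epsilon$.* Take $\omega=0$ and
$$f_j(z)=g(jK+tz),\qquad j=\pm1,\qquad e^{-K}=c_0\epsilon,\qquad t=c_1\sqrt{\kappa/\epsilon}.$$
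Compare the planted laws with the flat law. We have
$$\tfrac14c_0\epsilon e^{-|z|}\le g'(jK+tz)\le c_0\epsilon e^{|z|}.\tag{A.11}$$
The Gaussian Poincaré inequality gives ${\rm var}f_j(T)\le C(c_0\epsilon t)^2$. Also $\bar f_j(1-\bar f_j)\asymp c_0\epsilon$. Thus $\chi\le Cc_0\epsilon t^2\le c_1\kappa$, and both hypotheses have Brier score at most $\epsilon$.

Both imputation models are correct, so $E(|Y-m_0|\mid W)=2w_0$. Assumption 3 follows from (A.11), sub-Gaussianity, $EWW^\top\succeq cI$ and the Cauchy–Schwarz inequality.

The two hypotheses have the same $EY$. The flat law has $b=0$. Gaussian integration by parts shows that the planted laws have $\|b\|_2=tEw_0\asymp\sqrt{\epsilon\kappa}$. By (A.9) and (A.10), the separations are of order $\sqrt{\epsilon\kappa}$ for $\beta_0$ and $\epsilon\kappa$ for $\theta_0$.

*Pair 2: the term $\kappa^2$, when $\kappa>\epsilon$.* Take $\mathcal E$ independent with $\omega=c_1\kappa$. Put
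$$f_1=1,\qquad f_{-1}=0,\qquad f_0(z)=1\{z>0\}.$$
Compare planting in $Z$ with planting in $Z'$. Both blocks are standard normal on $\mathcal E$. The two mixtures have the same flat law, and $\chi=\omega$. Under both hypotheses $Y$ is a function of $W$, so the Brier infimum is zero.

The hypotheses share $EY$ and $\|b\|_2=\omega/\sqrt{2\pi}$, but their vectors $b$ lie in different blocks. The quantity $b^\top\Sigma_-^{-1}b$ equals $\|b\|_2^2$ under one and $\|b\|_2^2/(4-3\omega)$ under the other. The separations are therefore of order $\kappa$ for $\beta_0$ and $\kappa^2$ for $\theta_0$.

*Pair 3: the variance term.* Take $\mathcal E=\{D>\tau\}$ with $\omega=c_1\max(\epsilon,\kappa)$. Put $f_1=1$, $f_{-1}=0$ and $\vartheta=(100n\omega)^{-1/2}$. Note that $\vartheta\to0$. The two hypotheses have $\bar f_0=1/2$ and $\bar f_0=1/2+\vartheta$, with $f_0$ chosen as follows.

- If $\kappa\le\epsilon$, take $f_0$ constant. Then $\chi=0$ and the Brier infimum is at most $\omega/4\le\epsilon$.
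- If $\kappa>\epsilon$, take $f_0$ to be the indicator of an upper half-line. Then $\chi=c_1\kappa$ and the Brier infimum is zero.

The Kullback–Leibler divergence between the two flat samples is at most $4n\omega\vartheta^2=0.04$. By Pinsker's inequality, the two mixtures are within $0.15+o(1)$ in total variation.

For a common $J$, the difference between the two vectors $\mu$ has first coordinate $\omega\vartheta$. Its second coordinate is
$$\vartheta E(D1_{\mathcal E})\asymp\vartheta\omega\sqrt{L(\omega)},$$
and its remaining coordinates have norm at most $\omega\vartheta$. Since $\Sigma^{-1}x=x$, (A.9) separates the values of $\theta_0$ by at least
$$c\vartheta\omega\sqrt{L(\omega)}\asymp\sqrt{\bar\epsilon L(\bar\epsilon)/n}.$$

*Pair 4: the term $\bar\eta^2$, when $\eta>0$.* Take $\omega=0$ and $k=n$. Choose $\tau$ with $\Pr(T>\tau)=c_0\epsilon$, and put
$$t=\frac{\bar\eta}{\epsilon\sqrt{L(\epsilon)}}\le1,\qquad f_1=1,\qquad f_{-1}(z)=(1-t)c_0\epsilon+t1\{z>\tau\}.$$
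Compare the planted laws with the flat law. Since $\chi\le1$ and $n^2/d\to0$, Lemma 4 shows that the total variation distance is $o(1)$.

The hypotheses share $EY$. The flat law has $b=0$, and the planted laws have
$$\|b\|_2=\tfrac34tE(T1\{T>\tau\})\asymp tc_0\epsilon\sqrt{L(c_0\epsilon)}.$$
For small $c_0$, this lies between $c\bar\eta$ and $\bar\eta$. The flat regression function is a limit of members of $\mathcal M_1$. Under either hypothesis, its Brier score is at most $c_0\epsilon$ and its moment error is $\|b\|_2\le\eta$. So Assumption 2 holds. The separations are of order $\bar\eta$ for $\beta_0$ and $\bar\eta^2$ for $\theta_0$.

For each target, apply (C5) to the pair with the largest separation. Pair 1 proves the last assertion of the theorem. ∎

### A.4 Proofs of the Corollaries

In Corollary 1(a), $\kappa=o(\epsilon)$ and $\delta_n^2\asymp\epsilon\kappa=o(\sqrt{\epsilon/n})$.

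In Corollary 1(b), $S_1$ is a limit of members of $\mathcal M_1$, so Assumption 2 holds with $\eta=\infty$. Here $\delta_n^2\lesssim\epsilon^2L(\epsilon)=o(\sqrt{\epsilon/n})$, and $nV\gg\log n$.

In both parts, the condition on $N$ gives $r_u^2=o(\sqrt{\epsilon/n})$. Thus (3) holds and Theorem 2 applies.

In Corollary 2, we have $s,s_\beta,s_u\le p$ and $N\ge n^2p$. Hence $r_\beta\asymp r_u\asymp\delta_n$ and $1/N\le\bar\epsilon/n$. Theorems 1 and 2(a) therefore match Theorem 3. Since $\bar\epsilon L(\bar\epsilon)\le1$, we have $\psi_n\lesssim n^{-1/2}$ exactly when $\epsilon\kappa+\kappa^2+\bar\eta^2\lesssim n^{-1/2}$. This gives the two stated criteria. ∎

## B Auxiliary Results

**Lemma 1.** Let Assumption 1 hold.

(a) If $0\le h\le1$ and $Eh\le t\le1$, then $E(|a^\top X|^jh)\le CtL(t)^{j/2}$ for all unit $a$ and $j=1,2$.

(b) Under Assumption 2, $\inf_{m\in\mathcal M_s}\|EX(Y-m)\|_2\le C\bar\eta$.

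(c) Under Assumption 2, the least squares rule satisfies $P(Y-\hat m)^2=O_p(\bar\epsilon)$.

Part (a) is the familiar level-one inequality for sub-Gaussian variables.

*Proof.* (a) Split at $|a^\top X|=2M\sqrt{L(t)}$. The lower part contributes at most $CtL(t)^{j/2}$. The upper part has probability at most $2t^4$, so it contributes at most $Ct$ by the Cauchy–Schwarz inequality.

(b) Choose $g(\gamma^\top W)\in\mathcal M_s$ with Brier score at most $2\epsilon$. The classifier $1\{\gamma^\top W>0\}$ errs with probability at most $8\epsilon$. By (a), its moment error is at most $C\epsilon\sqrt{L(\epsilon)}$. It is the pointwise limit of $g(t\gamma^\top W-\sqrt t)\in\mathcal M_s$ as $t\to\infty$. Dominated convergence gives the same bound for the infimum, which is also at most $\eta$.

(c) Let $\bar m=E(Y\mid W)$, so that $P(Y-\bar m)^2\le\epsilon$. By (C3) and (C4) with $z=C\kappa$, with probability tending to one,
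$$P(Y-\hat m)^2=P(Y-\bar m)^2+P(\hat m-\bar m)^2\le\epsilon+2\mathbb Q_1(Y-\hat m)^2+C\kappa .$$
Finally, $E\,\mathbb Q_1(Y-\hat m)^2\le\epsilon+1/n$. ∎

The next lemma combines the restricted strong convexity argument of Negahban et al. (2012) with HGC's splitting of the score into two parts.

**Lemma 2 (Weighted Lasso).** Let $\mathbb P$ average i.i.d. copies of $(U,w)$, with $w\ge0$, and let $\lambda'>0$. Suppose that, for all unit $a$,
$$Ew(a^\top U)^2\ge c',\qquad Ew(a^\top U)^4\le C',\qquad E\|\mathbb P\sigma wU\|_\infty\le C'\lambda' .$$
Let $v_0$ have at most $k$ nonzero entries. Let $F$ be a random differentiable convex function such that, for all $\Delta$,
$$\mathcal D(\Delta):=F(v_0+\Delta)-F(v_0)-\Delta^\top\nabla F(v_0)\ge\tfrac13\mathbb P[w\min\{(\Delta^\top U)^2,1\}].$$
Fix $\delta\ge0$ and put $\varrho=2\sqrt k\lambda'+\delta$. There are $c,C$, depending only on $c',C'$, for which the following holds outside an event of probability $C\varrho$, provided $\varrho\le c$. If $\nabla F(v_0)=\zeta+b$ with $\|\zeta\|_\infty\le\lambda'/2$ and $\|b\|_2\le\delta$, then $F+\lambda'\|\cdot\|_1$ has a minimizer, and every minimizer is within $C\varrho$ of $v_0$.

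*Proof.* Put $K^2=2C'/c'$ and $f_a=w\min\{(a^\top U)^2,K^2\}$. Then $Pf_a\ge c'/2$ for unit $a$. Let
$$\mathcal T=\{a:\|a\|_2=1,\ \|a\|_1\le2\varrho/\lambda'\}.$$
Given $w$, the quantity $f_a$ is a $2K$-Lipschitz function of $a^\top wU$ that vanishes at zero. By (C2), $E\sup_{\mathcal T}|(\mathbb P-P)f_a|\le C\varrho$. Thus $\inf_{\mathcal T}\mathbb Pf_a\ge c'/4$ outside an event of probability $C\varrho$.

Suppose that the penalized loss at $v_0+ta$, with $\|a\|_2=1$ and $t>0$, is no larger than at $v_0$. The inequality
$$\|v_0\|_1-\|v_0+ta\|_1\le2\sqrt k\,t-t\|a\|_1$$
gives $\mathcal D(ta)+\lambda't\|a\|_1/2\le\varrho t$. Hence $a\in\mathcal T$. By convexity, the same inequality holds for $t'=\min(t,1/K)$. Therefore
$$\tfrac1{12}c't'^2\le\tfrac13t'^2\,\mathbb Pf_a\le\mathcal D(t'a)\le\varrho t' .$$
For small $\varrho$, this forces $t=t'\le12\varrho/c'$. The sublevel set is thus compact, and a minimizer exists. ∎

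In the next lemma, one direction can have variance of order $\epsilon L(\epsilon)$, so a plain union bound loses a logarithm. We show that the responsible directions can be confined to a subspace of logarithmic dimension. The idea resembles Chang's (2002) lemma on large spectra. Mendelson (2016) treats general dependent multipliers through their $L^r$ norms, $r>2$.

**Lemma 3 (Rare multipliers).** Let $(X_i,\xi_i)$, $i\le n$, be i.i.d., with $X_i$ sub-Gaussian as in Assumption 1. Suppose that $|\xi_i|\le1$ and $\Pr(\xi_i\ne0)\le\epsilon$. The dependence between $\xi_i$ and $X_i$ is arbitrary. Let $\mathcal A$ be a fixed set of at most $e^t$ unit vectors, where $t\ge\log(en)$. Then
$$E\max_{a\in\mathcal A}\Big|\sum_{i\le n}\{\xi_ia^\top X_i-E(\xi a^\top X)\}\Big|\le C\sqrt{t(n\epsilon+t)} .$$

*Proof.* Put $h=\lceil\log(en)\rceil$. Let $\mathcal F$ be the family of spans of $h$-tuples from $\mathcal A$, with repetitions allowed. Then $|\mathcal F|\le e^{ht}$. Write $\Pi_F$ for orthogonal projection onto $F$. A $1/2$-net of the unit sphere of $F\in\mathcal F$ gives
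$$E\exp\{\|\Pi_FX\|_2^2/(4M^2)\}\le2\cdot5^h\le e^{3h}.$$
Define
$$\Gamma=\max_{I\subset\{1,\dots,n\},\,F\in\mathcal F}\Big\{\frac1{4M^2}\sum_{i\in I}\|\Pi_FX_i\|_2^2-4h|I|\Big\}\ge0 .$$
Summing over $I$ and $F$ yields $Ee^\Gamma\le e^{ht}(1+e^{-h})^n\le e^{ht+1}$. Hence $E\Gamma\le2ht$.

Now take $I=\{i:\xi_i\ne0\}$ and $\Theta=4M^2(4|I|+\Gamma/h)$. Then
$$E\Theta\le C(n\epsilon+t),\qquad \sum_{i\in I}\|\Pi_FX_i\|_2^2\le h\Theta\quad\text{for all }F\in\mathcal F.\tag{B.1}$$

Start from $F=\{0\}$. As long as some $a\in\mathcal A$ satisfies
$$\sum_{i\in I}\langle a-\Pi_Fa,X_i\rangle^2>\Theta,$$
replace $F$ by $F+\mathbb Ra$. Since $\|a-\Pi_Fa\|_2\le1$, each step increases $\sum_{i\in I}\|\Pi_FX_i\|_2^2$ by more than $\Theta$. By (B.1), the process stops in fewer than $h$ steps.

Introduce independent fair signs $\sigma_i$. The final subspace $F$ does not depend on them. Split each $a$ into its components in $F$ and $F^\perp$. Conditionally on the data,
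$$E_\sigma\max_{a\in\mathcal A}\Big|\sum_i\sigma_i\xi_ia^\top X_i\Big|\le E_\sigma\Big\|\sum_{i\in I}\sigma_i\xi_i\Pi_FX_i\Big\|_2+\sqrt{2\Theta\log(2|\mathcal A|)}.$$
The last term is the usual bound for a maximum of Rademacher sums. The first term on the right is at most $\sqrt{h\Theta}$ by (B.1). The total is at most $C\sqrt{t\Theta}$. Symmetrization, Jensen's inequality and (B.1) complete the proof. ∎

**Lemma 4 (A hidden sparse direction).** Fix the law of $W$, with $S_1$ taking finitely many values. For each value $j$, let $f_j:\mathbb R\to[0,1]$ and $\bar f_j=Ef_j(T)$, where $T\sim N(0,1)$. Let $U$ be a $d$-dimensional block of $W$ that is standard normal given $S_1=j$ whenever $f_j$ is not constant. For a $k$-subset $J$ of $\{1,\dots,d\}$, put $v_J=1_J/\sqrt k$. Define the planted and flat laws by
$$P_J(Y=1\mid W)=f_{S_1}(v_J^\top U),\qquad P_\circ(Y=1\mid W)=\bar f_{S_1}.$$
Put
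$$\chi=\sum_j\Pr(S_1=j)\frac{{\rm var}f_j(T)}{\bar f_j(1-\bar f_j)}\le1,$$
where constant functions contribute zero. If $\bar P$ is the uniform mixture of the laws $P_J^{\otimes n}$, then
$$4\,{\rm TV}(\bar P,P_\circ^{\otimes n})^2\le\exp\big(k^2e^{n\chi/k}/d\big)-1 .$$

*Proof.* On a stratum with nonconstant $f_j$, the likelihood ratio for one record is
$$1+\frac{(Y-\bar f_j)\{f_j(v_J^\top U)-\bar f_j\}}{\bar f_j(1-\bar f_j)}.$$
Elsewhere it equals 1. Since $0\le v_J^\top v_{J'}\le1$, the Hermite expansion gives
$${\rm cov}\{f_j(v_J^\top U),f_j(v_{J'}^\top U)\mid S_1=j\}\le v_J^\top v_{J'}\,{\rm var}f_j(T).$$
The inner product under $P_\circ$ of two likelihood ratios is therefore at most $1+\chi|J\cap J'|/k$. For independent uniform $J,J'$, the second moment of $d\bar P/dP_\circ^{\otimes n}$ is at most
$$E\exp(n\chi|J\cap J'|/k)\le\{1+(k/d)(e^{n\chi/k}-1)\}^k\le\exp(k^2e^{n\chi/k}/d).$$
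The first inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4). The Cauchy–Schwarz inequality finishes the proof. ∎

## C Statements of Existing Results

In this appendix, $\mathbb P$ averages $r$ i.i.d. records.

**(C1) Bernstein's inequality with a union bound.** Suppose that $E|\xi_j|^k\le k!C_0^kv$ for all $j\le d$ and $k\ge2$. For $t\ge\log(2d)$,
$$\max_{j\le d}|(\mathbb P-P)\xi_j|\le C(\sqrt{vt/r}+t/r),$$
both in expectation and with probability at least $1-e^{-t}$. Here $C$ depends only on $C_0$. See van der Vaart and Wellner (1996, Section 2.2).

**(C2) Symmetrization and contraction.** We have $E\sup_f|(\mathbb P-P)f|\le2E\sup_f|\mathbb P\sigma f|$. If the functions $\phi_i$ are $K$-Lipschitz and vanish at zero, then for bounded $\mathcal T\subset\mathbb R^r$,
$$E\sup_{z\in\mathcal T}\Big|\sum_i\sigma_i\phi_i(z_i)\Big|\le2K\,E\sup_{z\in\mathcal T}\Big|\sum_i\sigma_iz_i\Big|.$$
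See Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

**(C3) Covering numbers.** For every probability measure $Q$ and $0<\zeta\le1/2$, the class $\mathcal M_s$ has a $\zeta$-net in $L^2(Q)$ of log-cardinality at most $Cs\log\{(p+q)/\zeta\}$. Indeed, it is a union of at most $(p+q)^s$ bounded VC-subgraph classes of index at most $s+3$. See van der Vaart and Wellner (1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

**(C4) Least squares.** Let $Y$ and all functions in $\mathcal M$ take values in $[0,1]$, and put $\bar m=E(Y\mid W)$. Let $N_1(\zeta)$ bound all empirical $L^1$ covering numbers of $\mathcal M$. For $z>0$ and an absolute $c>0$, with probability at least $1-14N_1(cz)e^{-crz}$, every $m\in\mathcal M$ satisfies
$$P(m-\bar m)^2\le2\mathbb P\{(Y-m)^2-(Y-\bar m)^2\}+z .$$
See Györfi et al. (2002, Theorem 11.4).

**(C5) Le Cam's method.** Suppose that the parameter values of two families of laws are at least $2\Delta$ apart. Suppose also that some mixtures of their sampling distributions are within $1/3$ in total variation. Then every estimator has error at least $\Delta$ with probability at least $1/3$ under some law in one of the families.
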